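# Distortion of Spherical Tree-Sliced Wasserstein Distances on Sparse Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-sliced distances use trees in place of the lines of sliced optimal transport, in the hope of retaining more of the geometry of the Wasserstein distance $W_1$. We study how much can be retained for measures with at most $n$ atoms and arbitrary weights, supported in an $\varepsilon$-separated subset of $\mathbb S^d$, $d\ge2$. Put $m_*=\min\{d,\log n\}$. For $\varepsilon\le 1/2$, we construct a continuous, orthogonally invariant splitting map with $O(n^2)$ edges whose Spherical Tree-Sliced Wasserstein distance has distortion $O(\sqrt{m_*}\log(1/\varepsilon))$.

For large $n$ and $\exp(-n^{1/50})\le\varepsilon\le m_*^{-C}$, with $C$ an absolute constant, this order is optimal in the worst case among all linear embeddings into $L^1$. No other family of trees with fixed splitting maps can therefore improve it. In the same range it is optimal among **all** embeddings into $L^1$ if $d\le\log n/\log\log(n/\varepsilon)$, and optimal within a factor $O(\sqrt{\log\log(n/\varepsilon)})$ otherwise. Without separation, every $L^1$ embedding of the weighted $n$-atom measures on $\mathbb S^2$, or in the plane, has distortion $\Omega(n^{1/40})$. The best earlier lower bound known to us is $\Omega(\log n)$.

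## 1 Introduction

Directional observations, geophysical records and normalized neural features are often compared as weighted point clouds on a sphere. Optimal transport gives a natural distance between them, and sliced variants make the comparison affordable (Bonet et al., 2023).

Tran et al. (2025) introduced the Spherical Tree-Sliced Wasserstein (STSW) distance. It distributes the mass at each point among $k$ great semicircles with a common root, according to a *splitting map*, and solves the transport problem on the resulting tree. They showed that STSW is an orthogonally invariant metric, and reported good empirical performance. Their motivation raises a quantitative question. How close to $W_1$ can a good splitting map bring STSW? Could other trees, or a splitting rule that adapts to the measure, come closer?

**Related work.** Transport on a tree is an $L^1$ distance, so these questions concern embeddings into $L^1$ (Charikar, 2002; Indyk & Thaper, 2003; Le et al., 2019). For $n$-point subsets of $\{0,1\}^d$, Andoni et al. (2008) gave a linear embedding with distortion $O(\log n\log d)$. Chen et al. (2022) and Jayaram et al. (2024) reached approximation $\widetilde O(\log n)$ with trees fitted to the pair or the data set being compared. Their results do not give one embedding of all measures.

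Lower bounds were proved by Khot & Naor (2006) and Naor & Schechtman (2007). The closest work is that of Gartland & Ostrovskii (2026) and Gartland et al. (2026). They showed that the space of all probability measures on an $m$-dimensional grid of side $\Delta$ needs distortion $\Omega(m\log\Delta)$. Their measures may have $\Delta^m$ atoms, so for $n$-atom measures this gives $\Omega(\log n)$. No argument confined to a fixed set of $n^{O(1)}$ points can give more, by the tree embedding theorem of Fakcharoenphol et al. (2004). Lower bounds involving a product of two logarithms are known for online embeddings into trees (Bartal et al., 2020).

**Contribution.** We prove three results.

1. With a suitable invariant splitting map and $O(n^2)$ edges, STSW has distortion $O(\sqrt{\min\{d,\log n\}}\log(1/\varepsilon))$ on $n$-atom measures over any $\varepsilon$-separated set, for $\varepsilon\le1/2$. This adapts known embedding techniques to spherical trees.

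2. The grid bound $\Omega(m\log\Delta)$ already holds for very sparse measures, provided $m\ge2$ and $\Delta\ge m^C$. For linear embeddings, $\max\{e^{30m},(\log\Delta)^4\}$ atoms suffice. For arbitrary embeddings, $(2m\log\Delta)^{20m}$ weighted atoms suffice. This is the main new result.

3. Consequently, spherical trees are optimal in the ranges stated in the abstract, and the $L^1$ distortion of all weighted $n$-atom measures on a sphere of dimension at least two is polynomial in $n$. Also, the bound of Andoni et al. is optimal among linear embeddings for large $n$ and $(\log n)^C\le d\le\exp(n^{1/50})$.

**Organization.** §2 fixes definitions and §3 constructs the splitting map. §4 states a Poincaré inequality with sparse test measures, and §5 derives the lower bounds. All proofs are in Appendix A.

## 2 Preliminaries

Logarithms are natural. The symbols $c,C,n_0$ denote positive absolute constants, which may change between statements.

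**Wasserstein distance.** For a metric space $X$, let $\mathcal P_n(X)$ be the set of probability measures on $X$ with at most $n$ atoms. For a finitely supported signed measure $f$ and a scalar or vector function $g$, write $f(g)=\sum_yf(y)g(y)$. If $f$ has mass zero, put
$$\|f\|_W=\sup\{f(g):g\colon X\to\mathbb R\text{ is 1-Lipschitz}\}.$$
Kantorovich duality gives $W_1(\mu,\nu)=\|\mu-\nu\|_W$. The sphere carries its geodesic distance $\rho$. The grid $[\Delta]^m=\{0,\dots,\Delta-1\}^m$ and the cube $\{0,1\}^d$ carry the $\ell_1$ distance.

**Spherical Tree-Sliced Wasserstein distance.** A spherical tree $\mathcal T$ is specified by a root $x\in\mathbb S^d$ and edges $y_1,\dots,y_k\in\mathbb S^d\cap x^\perp$. In a random tree the root is uniform and, given the root, the edges are independent and uniform.

A splitting map is a continuous map $\alpha(y,\mathcal T)$ with values in the probability vectors of $\mathbb R^k$. It is invariant if $\alpha(gy,g\mathcal T)=\alpha(y,\mathcal T)$ for all $g\in\mathrm O(d+1)$. The fraction $\alpha(y,\mathcal T)_i$ of the mass at $y$ is placed on edge $i$, at distance $\rho(x,y)$ from the root. The closed form of transport on a tree gives
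$$\mathrm{STSW}_\alpha(\mu,\nu)=\mathbb E_{\mathcal T}\sum_{i=1}^k\int_0^\pi\left|\int_{\rho(x,y)>t}\alpha(y,\mathcal T)_i\,d(\mu-\nu)(y)\right|dt.\tag{1}$$

**Distortion.** A pseudometric $\mathsf D$ on $\mathcal P_n(X)$ has distortion at most $D$ if $W_1\le\kappa\mathsf D\le DW_1$ for some $\kappa>0$.

**Definition 2.1.** Let $c_1(n,X)$ be the infimum of the distortions of $\|F(\mu)-F(\nu)\|$, over all maps $F$ from $\mathcal P_n(X)$ to an $L^1$ space. Let $c_1^{\rm lin}(n,X)$ be the infimum over *linear* maps, meaning those of the form $F(\mu)=\mu(G)$ with $G\colon X\to L^1$.

*Remark.* Consider any average of tree-Wasserstein distances between images $\mathcal R_{\mathcal T}\mu$ and $\mathcal R_{\mathcal T}\nu$, under a fixed law on trees. It is the $L^1$ distance between the functions that record the mass below each point of each tree. Thus $c_1^{\rm lin}$ bounds its distortion from below for every fixed splitting map. The quantity $c_1$ does so even if the rule producing $\mathcal R_{\mathcal T}\mu$ depends on $\mu$. Trees selected using both measures, as in max-sliced distances, are not covered.

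## 3 Multiscale Splitting Maps on Spherical Trees

The splitting map below projects the sphere to a low-dimensional space, applies a partition of unity at a random scale, and assigns its pieces to edges. The multiscale scheme follows Indyk & Thaper (2003) and Andoni et al. (2008). The square-root dependence on dimension goes back to Charikar et al. (1998). We obtain it from product distributions with bounded Fisher information, in the spirit of Kindler et al. (2008).

Fix $d,n\ge2$ and $0<\varepsilon\le1/2$. Put
$$m=\min\{d+1,\lceil\log_3n\rceil+1\},\qquad J=\lfloor\log_2(1/\varepsilon)\rfloor+1,$$
and let $k\ge4n3^m$. The choice $k=36n^2$ is always allowed.

**Partitions of unity.** Let $\psi=\mathbf 1_{[0,1]}*\mathbf 1_{[0,1]}*\mathbf 1_{[0,1]}$ be the quadratic B-spline. For $0\le j\le J$ and $p\in\mathbb Z^m$, set
$$\phi_{j,p}(z)=\prod_{i=1}^m\psi\big(72\sqrt m\,2^jz_i-p_i\big),\qquad z\in\mathbb R^m.$$
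Then $\sum_p\phi_{j,p}=1$. Let $I$ be the finite set of $p$ for which some $\phi_{j,p}$ is nonzero somewhere in the ball of radius $\sqrt{d+1}$.

**Randomness from the tree.** Let $\omega=(j,\varsigma,h)$ have three independent components:

- the scale $j\in\{0,\dots,J\}$, with probability proportional to $2^{-j}$;
- a uniform sign $\varsigma$;
- a uniformly random function $h\colon I\to\{1,\dots,k\}$.

The variable $\langle y_1,y_2\rangle$ has no atoms. By dividing $[-1,1]$ into finitely many intervals, we realize $\omega$ as a function of it.

Let $u_1=\varsigma x$, and obtain $u_2,\dots,u_m$ from $y_1,\dots,y_{m-1}$ by Gram–Schmidt. Put
$$\Pi y=\sqrt{(d+1)/m}\,\big(\langle u_i,y\rangle\big)_{i\le m}.$$

Let $\mathcal N$ be the closed null set of trees for which $y_1,\dots,y_{m-1}$ are dependent or $\langle y_1,y_2\rangle$ is an endpoint of one of the intervals. Put $\chi=\min\{1,\operatorname{dist}(\mathcal T,\mathcal N)/\eta\}$, using the Euclidean distance between tuples $(x,y_1,\dots,y_k)$. Take $\eta$ so small that $\mathbb P(\chi=1\mid\omega)\ge1/2$ for every value of $\omega$. Define
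$$\alpha(y,\mathcal T)_i=\chi\sum_{p\in I:\,h(p)=i}\phi_{j,p}(\Pi y)+\frac{1-\chi}{k}.\tag{2}$$

**Theorem 3.1.** *The map (2) is a continuous, invariant splitting map. For every $\varepsilon$-separated $X\subset\mathbb S^d$ and all $\mu,\nu\in\mathcal P_n(X)$,*
$$\tfrac1{64}W_1(\mu,\nu)\le\mathrm{STSW}_\alpha(\mu,\nu)\le C\sqrt{\min\{d,\log n\}}\,\log(1/\varepsilon)\,W_1(\mu,\nu).$$

The proof is in Appendix A.1. A bounded number of edges cannot give such an estimate, as a random-sign argument from discrepancy theory shows (compare Beck, 1984).

**Proposition 3.2.** *For $d,n\ge2$, there is a $\frac13n^{-1/d}$-separated set $X\subset\mathbb S^d$ such that, for every splitting map with $k$ edges, STSW has distortion at least $c\,d^{-1/4}\sqrt{n^{1-1/d}/k}$ on $\mathcal P_n(X)$.*

The proof is in Appendix A.2.

## 4 A Poincaré Inequality for Sparse Measures

Fix integers $m\ge2$, $J\ge1$, $r_0\ge m^2$, and an even integer $K\ge4$. Put $M=2^{J-1}Kr_0$. Let $L\ge4mM$ be a multiple of $M$, and set
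$$V=[L]^m,\qquad V_0=\{M,\dots,L-M-1\}^m.$$
Then $|V_0|\ge(1-\frac1{2m})^m|V|\ge|V|/2$.

**The test measure.** The *scales* are $r=2^jr_0$ with $0\le j<J$. At scale $r$, tile $V_0$ by *boxes* of side $Kr$, and tile each box by $K^m$ *cells* of side $r$. In each cell $Q$, choose two uniform points $a_Q,b_Q$, with all choices independent. For a box $B$, put
$$f_B=\sum_{Q\subset B}(\delta_{a_Q}-\delta_{b_Q}).$$
Now choose a scale uniformly, choose a box at that scale uniformly, and let
$$f=f_B/(mrK^m).$$
This measure has at most $K^m$ atoms of each sign, however large $J$ is.

**Variation and drift.** For $g\colon V\to L^1$, define
$$\operatorname{Var}(g)=\frac1{m|V|}\sum_{i=1}^m\sum_v\|g(v+e_i)-g(v)\|,$$
$$\operatorname{Drift}(g)=\frac1{m|V|}\sum_{i=1}^m\Big\|\sum_v\big(g(v+e_i)-g(v)\big)\Big\|.$$
The inner sums run over $v$ with $v,v+e_i\in V$. The drift is at most the variation. By telescoping, it depends only on the values of $g$ on the faces of $V$.

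**Theorem 4.1.** *We have $\mathbb E\|f\|_W\ge1/100$. Every $g\colon V\to L^1$ satisfies*
$$\mathbb E\|f(g)\|\le\frac{204}{mJ}\big(\operatorname{Var}(g)-\operatorname{Drift}(g)\big)+\theta\operatorname{Var}(g),\qquad\theta=4^{m+1}K^{-(m-1)/2}.\tag{3}$$

The proof is in Appendix A.3.

*Remark.* The use of random measures on cells, with a sum over scales controlled by isoperimetry, is due to Gartland & Ostrovskii (2026) and Gartland et al. (2026). Inequality (3) adds two features: the test is confined to one small box, and the drift is subtracted. Both come from decomposing a set into small pieces and a quasiminimizer of perimeter. The decomposition is inspired by Young (2018), and density estimates for quasiminimizers are classical (David & Semmes, 1998).

## 5 Optimality of Spherical Trees

### 5.1 Sparse measures on grids

**Theorem 5.1.** *Let $m\ge2$ and $\Delta\ge m^C$ be integers.*

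*(a) If $n\ge\max\{e^{30m},(\log\Delta)^4\}$, then $c_1^{\rm lin}(n,[\Delta]^m)\ge c\,m\log\Delta$.*

*(b) If $n\ge(2m\log\Delta)^{20m}$, then $c_1(n,[\Delta]^m)\ge c\,m\log\Delta$.*

The proof is in Appendices A.4 and A.5. Part (a) follows directly from (3). For (b), the usual reduction to linear maps is unavailable, because it differentiates at a measure that charges the whole grid.

We differentiate only in the weights of a small sublattice. The drift of the derivative records the response of the embedding to a long move of a small mass. Its variation records the response to a short move. By (3), the response per unit length must be larger for the short move, by a definite amount. We then freeze almost all of the mass and repeat at a finer scale with what is left. Each round uses few atoms, and the increments add up.

### 5.2 Sparse measures on the sphere

**Theorem 5.2.** *Let $d\ge2$, $n\ge n_0$, $m_*=\min\{d,\log n\}$ and $\varepsilon\le m_*^{-C}$.*

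*(a) If $\varepsilon\ge\exp(-n^{1/4})$, some $\varepsilon$-separated $X\subset\mathbb S^d$ satisfies*
$$c_1^{\rm lin}(n,X)\ge c\sqrt{m_*}\,\log(1/\varepsilon).$$

*(b) If $\varepsilon\ge\exp(-n^{1/50})$, some $\varepsilon$-separated $X\subset\mathbb S^d$ satisfies*
$$c_1(n,X)\ge c\sqrt{\min\Big\{d,\frac{\log n}{\log\log(n/\varepsilon)}\Big\}}\;\log(1/\varepsilon).$$

Part (a) matches Theorem 3.1 in every dimension. Part (b) matches it when $d\le\log n/\log\log(n/\varepsilon)$.

**Corollary 5.3.** *For all $d,n\ge2$,*
$$c\,n^{1/40}\le c_1(n,\mathbb S^d)\le c_1^{\rm lin}(n,\mathbb S^d)\le2\pi n^2.$$
*The lower bound also holds for the Euclidean plane.*

The upper bound is a standard slicing estimate (compare Carrière et al., 2017).

**Corollary 5.4.** *If $n\ge n_0$ and $(\log n)^C\le d\le\exp(n^{1/50})$, then*
$$c_1^{\rm lin}(n,\{0,1\}^d)\ge c\log n\log d,\qquad c_1(n,\{0,1\}^d)\ge c\,\frac{\log n\log d}{\log\log(nd)}.$$

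These three statements are proved in Appendix A.6.

*Remark.* The random tree of Andoni et al. (2008) has expected stretch $O(\log n\log d)$. On any given set of $2n$ points, it contracts no distance with probability at least $1/2$. These properties do not involve weights, so the first bound in Corollary 5.4 is sharp.

## 6 Conclusion

In the ranges of Theorem 5.2, a spherical tree with one branching point and a suitable invariant splitting map has the best order of distortion among linear $L^1$ representations. Nonlinear representations gain at most a constant factor in low dimension, and at most $O(\sqrt{\log\log(n/\varepsilon)})$ in general.

We do not know whether this last factor can be removed, and the exponent $1/40$ is not optimized. The nonlinear lower bound uses very unequal weights and makes no claim about uniform ones. Theorem 3.1 concerns the exact expectation (1) with the map (2). It does not analyze the softmax map of Tran et al. (2025) or the number of Monte Carlo samples needed.

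## A Theoretical Proofs

### A.1 Proof of Theorem 3.1

**Continuity and invariance.** Off $\mathcal N$, the variable $\omega$ is locally constant and $\Pi$ is continuous. The sum in (2) is bounded and $\chi$ vanishes on $\mathcal N$, so $\alpha$ is continuous.

The pair $(\omega,\chi)$ is invariant and the frame $(u_i)$ is equivariant, so $\alpha$ is invariant. Replacing $\mathcal T$ by $g\mathcal T$, with $g$ an independent Haar element, does not change its law. Hence the frame is uniformly distributed and independent of $(\omega,\chi)$. In particular, $\mathbb E|\Pi v|^2=|v|^2$.

**Upper bound.** At a point with fractional part $t\in(0,1)$, the nonzero integer translates of $\psi$ take the values
$$t^2/2,\qquad \tfrac12+t-t^2,\qquad(1-t)^2/2.$$
The Fisher information of this probability vector is $4+(1-2t)^2/(\frac12+t-t^2)\le6$.

The vector $(\phi_{j,p}(z))_p$ is a product of $m$ such vectors. Its logarithmic derivative in a direction $v$ is therefore a sum of independent centered variables. Cauchy–Schwarz gives
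$$\sum_p|\partial_v\phi_{j,p}(z)|\le72\sqrt{6m}\,2^j|v|.$$
By continuity this also holds at the knots.

For $\mu=\delta_y$ and $\nu=\delta_{y'}$, the quantity under the expectation in (1) is at most
$$\rho(y,y')+\pi\|\alpha(y,\mathcal T)-\alpha(y',\mathcal T)\|_1\le\rho(y,y')+C\sqrt m\,2^j|\Pi(y-y')|.$$
Since $\mathbb E2^j\le J+1$, its mean is at most $C\sqrt m(J+1)\rho(y,y')$. Integration against an optimal coupling proves the upper bound.

**Lower bound.** Let $A$ be the union of the two supports, so that $|A|\le2n$, and let $f=\mu-\nu$. Call $\Pi$ *good* if $|\Pi(a-b)|\ge|a-b|/15$ for all $a,b\in A$.

If $m=d+1$, then $\Pi$ is always good. Otherwise, Lemma 2.2 of Dasgupta & Gupta (2003) gives
$$\mathbb P(|\Pi v|\le t|v|)\le(\sqrt e\,t)^m\qquad(v\ne0,\ 0<t<1).$$
The failure probability is then at most $2n^29^{-m}<1/2$.

Fix a good $\Pi$. Then $\rho(a,b)\le24|\Pi(a-b)|$ on $A$, so the set
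$$A_{j,p}=\{a\in A:\phi_{j,p}(\Pi a)>0\}$$
has diameter at most $2^{-j}$. Call $p$ *active* at scale $j$ if this set is nonempty, and in that case choose $a_{j,p}\in A_{j,p}$. There are at most $2n3^m\le k/2$ active indices at each scale. Put
$$w_{j,p}=f(\phi_{j,p}\circ\Pi),\qquad f_j=\sum_{p\text{ active}}w_{j,p}\delta_{a_{j,p}}.$$
Each $f_j$ has mass zero, and $f_J=f$ because $2^{-J}<\varepsilon$.

The identity $\psi(t)=\frac14\sum_{l=0}^3\binom3l\psi(2t-l)$ gives
$$\phi_{j,p}=\sum_{p'}\gamma_{p,p'}\phi_{j+1,p'},\qquad\gamma_{p,p'}\ge0,\qquad\sum_p\gamma_{p,p'}=1.$$
If $\gamma_{p,p'}>0$, then $A_{j+1,p'}\subset A_{j,p}$. Summing over active indices, we have
$$f_{j+1}-f_j=\sum_{p,p'}\gamma_{p,p'}w_{j+1,p'}\big(\delta_{a_{j+1,p'}}-\delta_{a_{j,p}}\big),$$
so $\|f_{j+1}-f_j\|_W\le2^{-j}\sum_{p'}|w_{j+1,p'}|$. Also $\|f_0\|_W\le\frac\pi2\sum_p|w_{0,p}|$. Therefore
$$\|f\|_W\le2\sum_{j=0}^J2^{-j}\sum_p|w_{j,p}|.\tag{4}$$

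Condition also on $j$, and fix an active $p$. Consider three events.

- The root $x=\varsigma u_1$ is at distance more than $1$ from $A_{j,p}$. This holds for at least one sign, since $\operatorname{diam}A_{j,p}\le1$ and $\pi>3$.
- No other active index is assigned to edge $h(p)$. This has probability at least $1/2$, independently of the sign.
- $\chi=1$. This has probability at least $1/2$ given $\omega$ and $\Pi$.

All three hold with probability at least $1/8$. When they do, the range $0\le t\le1$ on edge $h(p)$ contributes $|w_{j,p}|$ to (1), and different such indices use different edges.

Scale $j$ has probability at least $2^{-j-1}$. By (4), the conditional expectation in (1) given a good $\Pi$ is at least $\|f\|_W/32$. Since $\Pi$ is good with probability at least $1/2$, the lower bound follows. ∎

### A.2 Proof of Proposition 3.2

Let $\eta=\frac13n^{-1/d}$. By volume comparison, a maximal $3\eta$-separated subset of the unit ball of $\mathbb R^d$ has at least $n$ points. Lift $n$ of them to points $a_1,\dots,a_n$ of a hemisphere, and choose $b_j$ with $\rho(a_j,b_j)=\eta$. Let $X$ consist of these $2n$ points.

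Put $\Lambda=\max_j\mathrm{STSW}(\delta_{a_j},\delta_{b_j})/\eta$. Moving the sum over edges inside the absolute value in (1) gives
$$\Lambda\eta\ge\mathbb E|\rho(x,a_1)-\rho(x,b_1)|\ge\mathbb E|\langle x,a_1-b_1\rangle|\ge c\eta/\sqrt d.$$

Formula (1) has the form $\|(\mu-\nu)(G)\|_{L^1(\Omega)}$, where $0\le G\le1$ and $\Omega$ has measure $\pi k$. Independently for each $j$, assign one of $a_j,b_j$ at random to $\mu$ and the other to $\nu$, with weights $1/n$. Then $W_1(\mu,\nu)\ge\eta$. Two applications of Cauchy–Schwarz give
$$\mathbb E\,\mathrm{STSW}(\mu,\nu)\le\frac1n\int_\Omega\Big(\sum_j|G(a_j)-G(b_j)|\Big)^{1/2}\le\sqrt{\pi k\Lambda\eta/n}.$$
The distortion is therefore at least $\sqrt{\Lambda\eta n/(\pi k)}$. ∎

### A.3 Proof of Theorem 4.1

**Step 1: the transport cost.** Since $r\ge4$, the number of $v\in\mathbb Z^m$ with $|v|_1\le mr/64$ is at most
$$e^{m/4}\Big(\sum_{l\in\mathbb Z}e^{-16|l|/r}\Big)^m\le\big(e^{1/4}(1+r/8)\big)^m\le(r/2)^m.$$
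A given vertex is one of the points $b_{Q'}$ with probability at most $r^{-m}$. Thus, with probability at least $3/4$, the point $a_Q$ is farther than $mr/64$ from all of them. Testing against the distance to the set $\{b_{Q'}:Q'\subset B\}$ gives $\mathbb E\|f\|_W\ge3/256>1/100$.

**Step 2: reduction to sets.** Inequality (3) for $L^1$-valued maps follows by integrating the scalar inequality. For scalar $g$, move the drift term to the left. The left side is then a seminorm that vanishes on constants. Moreover,
$$g=\min g+\int_{\min g}^\infty\mathbf 1_{\{g>t\}}\,dt,\qquad\operatorname{Var}(g)=\int\operatorname{Var}(\mathbf 1_{\{g>t\}})\,dt.$$
It therefore suffices to treat $g=\mathbf 1_S$.

Let $\partial A$ denote the edge boundary of $A$ in the grid graph on $V$, so that $|\partial A|=m|V|\operatorname{Var}(\mathbf 1_A)$. Define
$$\Psi_r(A)=r^{m-1}\sum_B\mathbb E|f_B(A)|,$$
where the sum runs over the boxes at scale $r$. Then
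$$\mathbb E|f(S)|=\frac1{mJ|V_0|}\sum_r\Psi_r(S)\le\frac2{mJ|V|}\sum_r\Psi_r(S).\tag{5}$$

If $a,b$ are independent uniform points of a cube $Q\subset V$ with $l$ points per side, then
$$\mathbb P\big(\mathbf 1_A(a)\ne\mathbf 1_A(b)\big)\le l^{1-m}\,\#\{\text{edges of }\partial A\text{ inside }Q\}.\tag{6}$$
To see this, change $a$ into $b$ one coordinate at a time. The $i$th change takes place on a uniformly random line of $Q$ in direction $e_i$. It can alter $\mathbf 1_A$ only if that line contains a boundary edge.

For a cell $Q$, denote the probability in (6) by $w_Q$. It is also at most $2|A\cap Q|/r^m$. Put $w_B=\sum_{Q\subset B}w_Q$. The summands of $f_B(A)$ are independent, centered and $\{0,\pm1\}$-valued, so $\mathbb E|f_B(A)|\le\min\{w_B,\sqrt{w_B}\}$.

Let $N_r(A)$ be the number of boxes on which $\mathbf 1_A$ is nonconstant. Cauchy–Schwarz and (6) give
$$\Psi_r(A)\le\min\Big\{\frac{2|A|}r,\ \sqrt{N_r(A)\,r^{m-1}|\partial A|}\Big\}.\tag{7}$$

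If $E$ avoids the faces of $V$, then
$$|\partial E|\ge2m|E|^{1-1/m}.\tag{8}$$
Indeed, $|\partial E|\ge2\sum_i|\pi_iE|$, where $\pi_i$ deletes coordinate $i$. Now use the arithmetic–geometric mean inequality and the Loomis–Whitney inequality $\prod_i|\pi_iE|\ge|E|^{m-1}$.

**Step 3: removing small pieces.** Call a nonempty set $E$ *removable* from $A$ if it avoids the faces of $V$, the function $\mathbf 1_A$ is constant on it, and
$$|\partial(A\triangle E)|\le|\partial A|-|\partial E|/3.$$

Start from $S$ and visit the scales in increasing order. At scale $r$, replace the current set $A$ by $A\triangle E$ for as long as there is a removable $E$ of $\ell_\infty$ diameter at most $Kr$. The boundary strictly decreases, so this stops. Call the resulting set $S_r$.

Let $E_1,E_2,\dots$ be all the pieces used, and let $r(E_l)$ be the scale at which $E_l$ was used. The drift never changes, and it is at most the variation of the final set. Hence
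$$\sum_l|\partial E_l|\le3m|V|\big(\operatorname{Var}(\mathbf 1_S)-\operatorname{Drift}(\mathbf 1_S)\big).\tag{9}$$
Since $\mathbf 1_S=\mathbf 1_{S_r}+\sum_{r(E_l)\le r}\pm\mathbf 1_{E_l}$, we also have
$$\sum_r\Psi_r(S)\le\sum_l\sum_{r\ge r(E_l)}\Psi_r(E_l)+\sum_r\Psi_r(S_r).\tag{10}$$

**Step 4: the pieces.** A piece $E$ meets at most $2^m$ boxes at every scale $r\ge r(E)$. Define $h>0$ by $|\partial E|=2mh^{m-1}$. Then $|E|\le h^m$ by (8). Since $2m2^m\le16^{m-1}$, inequality (7) gives
$$\Psi_r(E)\le h^{m-1}\min\big\{2h/r,\ (16r/h)^{(m-1)/2}\big\}.$$
Use the second bound for $r\le h/16$ and the first for larger $r$. Summing the two geometric series yields
$$\sum_{r\ge r(E)}\Psi_r(E)\le68h^{m-1}=34|\partial E|/m.\tag{11}$$

**Step 5: the remainder.** Fix $r$ and put $R=Kr$, so that $4m^2\le R\le M$. Let $A$ be $S_r$ or its complement, and let $z\in A\cap V_0$. For $0\le t\le R/2$, let $A_t$ be the part of $A$ within $\ell_\infty$ distance $t$ of $z$, and put $v_t=|A_t|$.

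Let $o_t$ count the edges from $A_t$ to $A\setminus A_t$. Flipping $A_t$ changes $|\partial S_r|$ by $2o_t-|\partial A_t|$. The set $A_t$ avoids the faces and has diameter at most $R$, but it is not removable. Hence $o_t>|\partial A_t|/3$.

A vertex outside a cube has at most one neighbor inside it, so $o_t\le v_{t+1}-v_t$ for $t<R/2$. By (8),
$$v_{t+1}\ge v_t\Big(1+\frac{2m}{3v_t^{1/m}}\Big),\qquad v_0=1.$$
While $v_t\le m^m$, the growth factor is at least $5/3$. As $(5/3)^m>m$, we get $v_{m^2}>m^m$. From then on, the bound $\log(1+y)\ge3y/4$ on $[0,2/3]$ gives $v_{t+1}^{1/m}\ge v_t^{1/m}+1/2$. Thus $v_{R/2}\ge(R/8)^m$.

Suppose $\mathbf 1_{S_r}$ is nonconstant on a box. Then $S_r$ and its complement each fill at least a fraction $16^{-m}$ of the concentric cube of side $2R$. By (6), that cube contains at least $16^{-m}(2R)^{m-1}$ edges of $\partial S_r$.

These enlarged cubes overlap at most $2^m$ times, and $|\partial S_r|\le|\partial S|$. Therefore $N_r(S_r)\le2\cdot16^m|\partial S|/R^{m-1}$. By (7),
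$$\Psi_r(S_r)\le\sqrt2\,4^mK^{-(m-1)/2}|\partial S|.\tag{12}$$

Insert (9), (11) and (12) into (10), and apply (5). This proves (3). ∎

### A.4 Linearization on a small support

Let $X$ be a finite metric space. Call $F\colon\mathcal P_n(X)\to L^1$ a *$D$-embedding* if
$$W_1(\mu,\nu)\le\|F(\mu)-F(\nu)\|\le DW_1(\mu,\nu).$$
Let $U\subset X$ with $2\le|U|<n$. A *zoom of $F$ over $U$* is a map
$$F'(\mu)=q^{-1}F(\lambda+q\mu),$$
where $0<q<1$ and $\lambda$ is a nonnegative measure on $U$ of mass $1-q$. Since $W_1$ comes from a norm, every zoom is a $D$-embedding of $\mathcal P_{n-|U|}(X)$.

The next lemma uses the averaged derivative of Giladi et al. (2012). We differentiate only on $U$, but keep the resulting map defined on all of $X$.

**Lemma A.1.** *Let $F$ be a $D$-embedding and let $0<\eta\le1/2$. There are maps $G_\beta$ from $X$ to a common $L^1$ space, depending continuously on the probability measure $\beta$ on $U$, with the following properties.*

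*(i) For each $\beta$ there is a random zoom $F'$ over $U$ such that, for all $y,y'\in X$,*
$$\|G_\beta(y)-G_\beta(y')\|\le\mathbb E\|F'(\delta_y)-F'(\delta_{y'})\|.$$
*In particular, $G_\beta$ is $D$-Lipschitz.*

*(ii) Every mass-zero measure $f$ on $U$ satisfies $\|f(G_\beta)\|\ge\frac12\|f\|_W$.*

*(iii) If $s\ge1$ and $(\beta_t)_{0\le t\le s}$ is a continuous piecewise affine path with $\|\dot\beta_t\|_W\le1$, then*
$$\|F(\beta_s)-F(\beta_0)\|\le\int_0^s\|\dot\beta_t(G_{\beta_t})\|\,dt+\eta s.$$

*Proof.* Let $H$ be the space of mass-zero measures on $U$, with norm $\|\cdot\|_W$. Let $\upsilon$ be the uniform probability measure on $U$. Make the following choices in order.

- Choose $\tau\in(0,1)$ with $D\tau\operatorname{diam}U\le\eta/8$, and write $\hat\beta=(1-\tau)\beta+\tau\upsilon$.
- Choose $0<r_1\le\eta/(16D)$ so that every element of $H$ of norm at most $4r_1$ has all weights at most $\tau/(2|U|)$ in modulus. Let $\zeta$ be uniform in the ball of radius $r_1$ in $H$.
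- Choose $0<r_2<r_1$ so that translating $\zeta$ by a vector of norm at most $r_2$ changes the probability of each event by at most $1/(8D)$.
- Let $\xi\in H$ be independent of $\zeta$, with a smooth density supported in the ball of radius $r_2/(16D)$.

Define $\bar F(w)=\mathbb E_\xi F(w+\xi)$ on the open $3r_1$-neighborhood of the set of all $\hat\beta$. This map is smooth and $D$-Lipschitz, and $\|\bar F-F\|\le r_2/16$ there.

For $0<q\le\tau/2$, the measure $\lambda=\hat\beta+\zeta+\xi-q\upsilon$ is nonnegative and has mass $1-q$. Define
$$G_\beta(y)(\zeta)=q^{-1}\,\mathbb E_\xi F(\lambda+q\delta_y).$$
We regard this as an element of $L^1(\text{law of }\zeta;L^1)$, which is an $L^1$ space. It is continuous in $\beta$, and (i) is Jensen's inequality.

Put $w=\hat\beta+\zeta$. For $f\in H$,
$$f(G_\beta)(\zeta)=\sum_{y\in U}f(y)\,\frac{\bar F(w+q(\delta_y-\upsilon))-\bar F(w)}q.$$
As $q\to0$, this tends to $d\bar F(w)f$, uniformly in $\beta$, $\zeta$ and $\|f\|_W\le1$. Fix $q$ so small that
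$$\|f(G_\beta)(\zeta)-d\bar F(w)f\|\le\tfrac\eta2\|f\|_W.\tag{13}$$

If $\|f\|_W=1$, then
$$\tfrac78r_2\le\|\bar F(w+r_2f)-\bar F(w)\|\le\int_0^{r_2}\|d\bar F(w+tf)f\|\,dt.$$
The integrand lies in $[0,D]$. Averaging over $\zeta$ and using the choice of $r_2$ gives $\mathbb E\|d\bar F(w)f\|\ge3/4$. Together with (13), this proves (ii).

Finally,
$$\|F(\beta)-\bar F(\hat\beta+\zeta)\|\le D(\tau\operatorname{diam}U+2r_1)\le\eta/4.$$
Apply the chain rule to $\bar F(\hat\beta_t+\zeta)$, use (13), and average over $\zeta$. The total error is at most $\eta/2+\eta s/2\le\eta s$, which proves (iii). ∎

### A.5 Proof of Theorem 5.1

Write $\ell=\log\Delta$ and $X=[\Delta]^m$. Since $\Delta\ge m^C\ge2^C$, we may assume that $\Delta$ is large.

**Part (a).** Take $r_0=m^2$, $J=\lfloor\ell/2\rfloor$ and $L=4mM$. Let $K$ be the largest even integer at most $\min\{n^{1/m},\Delta^{1/4}\}$. Then $K\ge4$ and $L\le2m^3\Delta^{0.6}\le\Delta$, so $V\subset X$.

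Since $K^m\le n$, the test measure is a multiple of a difference of two elements of $\mathcal P_n(X)$. If $\mu\mapsto\mu(G)$ is a $D$-embedding, Theorem 4.1 gives
$$\frac1{100}\le D\Big(\frac{204}{mJ}+\theta\Big).$$
It remains to check that $\theta\le C/(m\ell)$.

If $K\ge\Delta^{1/4}/2$, then
$$\theta=16(16/K)^{(m-1)/2}\le16e^{-\ell(m-1)/16}\le C/(m\ell).$$
Otherwise $K\ge n^{1/m}/2$, and $\theta\le4\cdot6^mn^{-(m-1)/(2m)}$. For $m=2$, this is at most $144/\ell$. For $m\ge3$, the inequality $n^{1/12}\ge12^m$ gives
$$\theta\le4\cdot2^{-m}n^{-1/4}\le4/(m\ell).$$
This proves (a).

**Part (b).** Suppose $\mathcal P_n(X)$ has a $D$-embedding. Let $P$ be the power of two in $[m\ell,2m\ell)$. If $D>10^{-5}P$, we are done. Assume $D\le10^{-5}P$, and use Theorem 4.1 with
$$r_0=K=P^2,\qquad J=\log_2P,\qquad M=P^5/2,\qquad L=P^6.$$
These choices are admissible, and $\theta\le64/P$.

A *window of step $s$*, where $s$ is a positive integer, is a cube $Z=z_0+[0,Ls)^m$ such that
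$$z_0\in s\mathbb Z^m,\qquad z_0+[0,2Ls)^m\subset[0,\Delta)^m.$$
For a $D$-embedding $F$, define its response on this window by
$$\Lambda(F,Z)=\frac1{ms}\sum_{i=1}^m\mathbb E_y\|F(\delta_{y+se_i})-F(\delta_y)\|,$$
where $y$ is uniform in $Z\cap\mathbb Z^m$. Always $0\le\Lambda\le D$. Put $N=(2L^3)^m$.

**Claim.** *Let $F$ be a $D$-embedding of $\mathcal P_{n'}(X)$ with $n'>N$. Let $Z$ be a window of step $s=L^2s'$, with $s'$ an integer. Then there are a $D$-embedding $F'$ of $\mathcal P_{n'-N}(X)$ and a window $Z'$ of step $s'$ such that*
$$\Lambda(F',Z')\ge\Lambda(F,Z)+10^{-5}mJ.$$

*Proof of the claim.* Let $U=s'\mathbb Z^m\cap(z_0+[0,2Ls)^m)$, so that $|U|=N$. Apply Lemma A.1 with $\eta=1/L$.

For real $z\in Z+[0,s]^m$, let $\beta_z$ be the law of $s'\lfloor z/s'+\vartheta\rfloor$. Here $\vartheta$ is uniform in $[0,L)^m$ and the floor is taken coordinatewise. This is a product probability measure supported in $U$. Write $G_z=G_{\beta_z}$ and $a=a(z)=s'\lfloor z/s'\rfloor$.

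The measure $\beta_z$ is continuous and piecewise affine in each coordinate of $z$. The derivative of its $i$th marginal with respect to $z_i$ is
$$\frac{\delta_{a_i+Ls'}-\delta_{a_i}}{Ls'}.\tag{14}$$
Hence $\|\partial_i\beta_z\|_W\le1$ and $\|(\partial_i\beta_z)(G_z)\|\le D$.

Now let $z$ be uniform in $Z$, and let $u$ be independent and uniform in $[s']^m$. Define
$$g_{z,u}(v)=G_z(a+u+s'v)/s',\qquad v\in V.$$
We compare the old response, the drift, the variation and the new response in turn.

*1. The old response and the drift.* We have $W_1(\beta_z,\delta_{\lfloor z\rfloor})\le mLs'=ms/L$, and the same holds at $z+se_i$. Replacing the Dirac masses in $\Lambda(F,Z)$ by these measures therefore costs at most $2mD/L$.

Apply Lemma A.1(iii) to the paths $t\mapsto\beta_{z+te_i}$, $0\le t\le s$. Translating $Z$ by $te_i$ changes the average of a $[0,D]$-valued function by at most $D/L$. Thus
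$$\Lambda(F,Z)\le\mathbb E_z\frac1m\sum_i\|(\partial_i\beta_z)(G_z)\|+\frac{2mD+1+D}L.$$

By (14), $(\partial_i\beta_z)(G_z)$ is $1/(Ls')$ times a difference of averages of $G_z$ over two opposite faces. The vector
$$\frac1{|V|}\sum_v\big(g_{z,u}(v+e_i)-g_{z,u}(v)\big)$$
has the same form, with uniform averages over the two faces of $a+u+s'V$.

The $j$th marginal of $\beta_z$ is the law of $a_j+s'(v_j+b_j)$, where $v_j$ is uniform in $[L]$ and $b_j$ is an independent Bernoulli variable. Corresponding faces can therefore be coupled so that each coordinate differs by at most $s'$. The two vectors then differ by at most $2mD/L$ in norm. It follows that
$$\Lambda(F,Z)\le\mathbb E_{z,u}\operatorname{Drift}(g_{z,u})+6mD/L.\tag{15}$$

*2. The drift and the variation.* Let $f$ be the test measure of §4. Since $a+s'V\subset U$, Lemma A.1(ii) gives $\mathbb E_f\|f(g_{z,0})\|\ge1/200$.

We have $\|g_{z,u}(v)-g_{z,0}(v)\|\le mD$ and $\sum_v|f(v)|\le2/(mr_0)$. Hence, for every $z$ and $u$,
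$$\mathbb E_f\|f(g_{z,u})\|\ge\frac1{200}-\frac{2D}{P^2}.$$
Also $\operatorname{Var}(g_{z,u})\le D$. Inequality (3) now gives
$$\operatorname{Var}(g_{z,u})-\operatorname{Drift}(g_{z,u})\ge\frac{mJ}{204}\Big(\frac1{200}-\frac{66D}P\Big)\ge\frac{mJ}{51000}.\tag{16}$$

*3. The variation and the new response.* The cube $Z_z=a+[0,Ls')^m$ is a window of step $s'$. As $u$ ranges over $[s']^m$ and $v$ over $V$, the point $a+u+s'v$ covers each of its integer points once. By Lemma A.1(i),
$$\mathbb E_u\operatorname{Var}(g_{z,u})\le\mathbb E_{F'}\Lambda(F',Z_z),\tag{17}$$
where $F'$ is the random zoom attached to $\beta_z$.

Since $mJ/51000-6mD/L>10^{-5}mJ$, inequalities (15)–(17) show that some $z$ and some zoom $F'$ give the required increment. This proves the claim.

To finish, put $T=\lfloor\ell/(19\log P)\rfloor$. The assumption $\Delta\ge m^C$ gives $P^{19}\le\Delta$. Hence $1\le T\le P$ and $TJ\ge\ell/38$. Moreover,
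$$2L^{2T+1}\le P^{19T}\le\Delta,\qquad TN<P^{20m}\le n.$$
Start with the window of step $L^{2T}$ at the origin and apply the claim $T$ times. The final response is at most $D$, so
$$D\ge10^{-5}mJT\ge c\,m\ell.$$
This proves (b). ∎

### A.6 Proofs of Theorem 5.2 and its corollaries

**Placing a grid on the sphere.** For $2\le m\le d$, map $z\in[\Delta]^m$ to
$$\iota(z)=\big(v,\sqrt{1-|v|^2},0,\dots,0\big)\in\mathbb S^d,\qquad v=\frac z{2\Delta\sqrt m}.$$
Since $|v|\le1/2$, we have $|v-v'|\le\rho(\iota z,\iota z')\le2|v-v'|$. Thus $\iota$ has distortion at most $2\sqrt m$ with respect to $\ell_1$, and its image $X$ is $1/(2\Delta\sqrt m)$-separated. Pushing measures forward gives
$$c_1(n,X)\ge\frac{c_1(n,[\Delta]^m)}{2\sqrt m},\tag{18}$$
and the same holds for $c_1^{\rm lin}$.

**Theorem 5.2.** Put $\ell=\log(1/\varepsilon)$ and $\Delta=\lfloor\varepsilon^{-1/2}\rfloor$, so that $c\ell\le\log\Delta\le\ell$. For $2\le m\le m_*$, the upper bound on $\varepsilon$ ensures that $X$ is $\varepsilon$-separated and that $\Delta$ is large enough for Theorem 5.1.

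For (a), take $m=\min\{d,\lfloor(\log n)/30\rfloor\}$ and apply Theorem 5.1(a) and (18).

For (b), let $m$ be the largest integer at most $d$ with $(2m\ell)^{20m}\le n$. Then $m\le m_*$. Also $m\ge2$, because $\ell\le n^{1/50}$ and $n$ is large. If $m<d$, maximality gives
$$\log n<20(m+1)\log\big(2(m+1)\ell\big)\le Cm\log\log(n/\varepsilon).$$
Theorem 5.1(b) and (18) complete the proof. ∎

**Corollary 5.3.** For large $n$, take $m=2$ and $\Delta=\lfloor\exp(n^{1/40}/4)\rfloor$ in Theorem 5.1(b). This gives the lower bound in the plane, and (18) gives it on the sphere. Small $n$ are covered by decreasing $c$.

For the upper bound, project both measures by $y\mapsto\langle\gamma,y\rangle$, with $\gamma$ a standard Gaussian vector, and average the one-dimensional $W_1$ distances. This is a linear $L^1$ distance, and it is at most $W_1(\mu,\nu)$.

By a union bound, with probability at least $1/2$,
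$$|\langle\gamma,a-b\rangle|\ge\frac{|a-b|}{2n^2}\ge\frac{\rho(a,b)}{\pi n^2}$$
for all atoms $a$ of $\mu$ and $b$ of $\nu$. Every coupling of the projections lifts to a coupling of $\mu$ and $\nu$. The average is therefore at least $W_1(\mu,\nu)/(2\pi n^2)$. ∎

**Corollary 5.4.** Take $\Delta=\lfloor\sqrt d\rfloor$. For $2\le m\le\log n$, the lower bound on $d$ gives $m\Delta\le d$ and makes $\Delta$ large enough for Theorem 5.1. Unary coding embeds $[\Delta]^m$ isometrically in $\{0,1\}^d$.

For the linear bound, use Theorem 5.1(a) with $m=\lfloor(\log n)/30\rfloor$. For the general bound, use Theorem 5.1(b) with the largest $m$ such that $(2m\log d)^{20m}\le n$. As above, this $m$ is at least $2$ and at least $c\log n/\log\log(nd)$. ∎
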